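# Computing the Robustness of Feedback Networks to Sparse Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness measure $\nu$ of Kjellqvist and Doyle is the reciprocal of the smallest total gain with which a diagonal perturbation can destabilize a feedback network. They conjectured that it can be computed to arbitrary precision in polynomial time, but their convex bound can be off by a factor equal to the number of nodes. This paper settles the conjecture under both of its readings. For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm computes $\nu$ to relative error $\varepsilon$ and returns a nearly optimal attack. A running time that is also polynomial in $1/\varepsilon$ is impossible unless $\mathrm P=\mathrm{NP}$. We further prove that attacking a single cycle is always optimal up to the factor $4e$. The algorithm unrolls the feedback loop into a deep masked network, cuts it into shallow blocks, and prunes each block.

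## 1 Introduction

Classical robustness analysis measures a diagonal perturbation by its largest entry [5, 6]. Tampering with one node of a large network then costs as much as tampering with all of them. To distinguish the two situations, Kjellqvist and Doyle [11] charge the perturbation its $l_1$ norm and call the resulting measure $\nu$. They show that, for a stable linear system with $n$ channels, $\nu$ depends only on the nonnegative $n\times n$ matrix of channel gains.

Evaluating $\nu$ is a nonconvex problem. The convex upper bound of [11] is within a factor $n$ of the true value, and this factor is attained. Conjecture 5 of that paper asserts that $\nu$ can be computed to arbitrary precision in polynomial time. In September 2026, Kjellson and Tegling [10] still reported that no scalable method was available. To our knowledge, no polynomial-time method had a proven approximation ratio independent of $n$.

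One step of our proof, random pruning, echoes the analysis of sparse classifiers by Guo et al. [9]. They read an $l_1$-normalized robustness score as a preference for sparsity. They also bound the sensitivity of a deep network through its weight matrices and diagonal activation masks, and average the bound over random pruning masks. An unrolled feedback loop is also a product of weight matrices and diagonal masks, with the attack playing the role of the mask. However, its depth is unbounded and all layers share one mask. Our main lemma shows that, in a suitably chosen unrolling, distant layers use almost disjoint parts of that mask. Blocks of bounded depth can then be pruned separately and assembled by dynamic programming. This proves the conjecture for every fixed precision (Theorem 3.3). The conjecture fails when the precision is part of the input, unless $\mathrm P=\mathrm{NP}$ (Theorem 4.1).

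## 2 Related Works

Computing $\nu$ amounts to maximizing the spectral radius of $DW$ over nonnegative diagonal matrices $D$ of trace one. Elsner and Hadeler [8] studied this matrix problem, giving a descent method and upper bounds from max algebra. Kjellson and Tegling [10] connect $\nu$ to spectral-radius maximization, obtain a refined upper bound, and develop formulations for global solvers.

For symmetric $W$, the problem is quadratic optimization over the simplex. That case contains the clique problem, by the theorem of Motzkin and Straus [12], and has an approximation scheme due to Bomze and de Klerk [1]. The scheme extends to polynomials of fixed degree [7, 13]. Our Lemma 3.3 is the sampling argument from this literature, which is related to Maurey's empirical method. It does not suffice for directed networks, where the relevant degree and the support of every effective attack can both equal $n$. The new ingredient is the depth reduction in Lemma 3.4.

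Cycles have been used before to estimate robustness. Rump [14] bounds the sign-real spectral radius from below by cycle means, and we use his theorem for signed weights. For 0/1 matrices, our Theorem 3.1 says that a large spectral radius forces a short directed cycle, in the spirit of the degree bound of Chvátal and Szemerédi [3]. The constant in that theorem is independent of $n$. For the classical structured singular value, in contrast, the gap to the standard convex bound is unbounded [15].

## 3 Sparsity and Robustness of Feedback Networks

Let $W\in\mathbb R_{\ge0}^{n\times n}$ with $n\ge2$. Write $D_\delta=\mathrm{diag}(\delta)$, and let $\rho$ denote the spectral radius. The quantity of interest is

$$
\nu(W):=\max\{\rho(D_\delta W):\ \delta\ge0,\ \|\delta\|_1\le1\}. \tag{1}
$$

By the Perron–Frobenius theorem, $1/\nu(W)$ is the least $\|\delta\|_1$ for which $I-D_\delta W$ is singular. By [11, Proposition 1], the measure $\nu$ of a stable system equals $\nu(W)$, where $W_{uv}$ is the $l_\infty$-induced gain of its $(u,v)$ channel. We therefore take $W$ as the input. Since (1) is monotone and homogeneous in $W$, a relative error in the entries causes at most the same relative error in $\nu$.

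We regard $W$ as a weighted digraph. The weight $W(P)$ of a walk $P$ is the product of its edge weights, and $|P|$ is its number of edges. Cycles are simple and may have length one. If there is no cycle of positive weight then $\nu=0$, so we assume there is one. Define

$$
\bar\nu(W):=\max_C W(C)^{1/|C|},\qquad \kappa(W):=\max_C\frac{W(C)^{1/|C|}}{|C|},
$$

where $C$ ranges over cycles. By linear programming duality, $\bar\nu$ is the convex upper bound of [11]. Spreading the budget evenly over one cycle shows that $\kappa\le\nu$. Hence $\bar\nu\le n\kappa\le n\nu$.

Two elementary facts will be used repeatedly.

**(F1)** A closed walk of length $L$ has weight at most $\bar\nu^L$, because it decomposes into cycles.

**(F2)** Every nonnegative square matrix $A$ satisfies $\operatorname{tr}A^L\ge\rho(A)^L$ for infinitely many $L$. Indeed, $\rho(A)$ is an eigenvalue. By Dirichlet's simultaneous approximation theorem, there are infinitely many $L$ for which the $L$-th powers of all eigenvalues have nonnegative real part.

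We first study attacks on a single cycle, and turn to deeper structures in Section 3.2.

### 3.1 Single Cycles

An optimal attack may exploit exponentially many overlapping cycles. We control their joint effect through determinants.

**Lemma 3.1** (A determinant bound). *Every nonnegative $j\times j$ matrix $A$ satisfies*

$$
|\det A|\le\big(\rho(A)\,\bar\nu(A)\big)^{j/2}.
$$

*Proof.* Let $Q_{uv}=A_{uv}^2$. By (F1) and (F2), for infinitely many $L$,

$$
\rho(Q)^L\le\operatorname{tr}Q^L\le\bar\nu(A)^L\operatorname{tr}A^L\le j\,\bar\nu(A)^L\rho(A)^L .
$$

Thus $\rho(Q)\le\bar\nu(A)\rho(A)$. For $t>\rho(Q)$, the vector $y=(tI-Q)^{-1}(1,\dots,1)^T$ is positive and satisfies $Qy\le ty$. Row $u$ of $D_y^{-1/2}AD_y^{1/2}$ has squared Euclidean norm $(Qy)_u/y_u\le t$. Hadamard's inequality gives $|\det A|\le t^{j/2}$. Now let $t$ decrease to $\rho(Q)$. ∎

**Theorem 3.1** (The near-optimality of single cycles). *Every nonnegative matrix satisfies*

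$$
\kappa(W)\le\nu(W)\le4e\,\kappa(W).
$$

*Proof.* Only the upper bound remains to be shown. Let $W_S$ be a principal submatrix of order $j$. Spreading the budget evenly over $S$ gives $\rho(W_S)\le j\nu$. Cycles in $S$ have length at most $j$, so $\bar\nu(W_S)\le j\kappa$. Lemma 3.1 yields

$$
|\det W_S|\le(j\sqrt{\nu\kappa})^j .
$$

Choose $\delta\ge0$ with $\|\delta\|_1=1/\nu$ and $\rho(D_\delta W)=1$. Then

$$
0=\det(I-D_\delta W)=1+\sum_{S\ne\emptyset}(-1)^{|S|}\det W_S\prod_{x\in S}\delta_x .
$$

Since $\sum_{|S|=j}\prod_{x\in S}\delta_x\le\|\delta\|_1^j/j!$, we obtain

$$
1\le\sum_{j\ge1}\frac{j^j}{j!}z^j,\qquad z:=\sqrt{\kappa/\nu}.
$$

By the tree-function identity [4], this series equals $T/(1-T)$ at $z=Te^{-T}$, for $0\le T<1$. It is strictly increasing and takes the value $1$ at $T=1/2$. Therefore $z\ge1/(2\sqrt e)$, as required. ∎

The value $\kappa$ is easy to compute. Any closed walk contains a cycle that is no longer and has at least the same geometric mean. It thus suffices to find the heaviest closed walk of each length up to $n$, which takes $O(n^4)$ arithmetic operations. This already reduces the approximation ratio from $n$ to less than $11$.

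The result extends to signed weights through the following theorem. We write $|V|$ for the entrywise absolute value of $V$.

**Proposition 3.1** (Rump [14]). *For every real square matrix $V$ and every cycle $C$, there is a diagonal matrix $\Sigma$ with diagonal entries $\pm1$ such that $\Sigma V$ has a real eigenvalue of modulus at least $|V(C)|^{1/|C|}/(3+2\sqrt2)$.*

**Theorem 3.2** (The robustness of signed networks). *For a real square matrix $V$, let $1/\nu_{\mathbb R}(V)$ be the infimum of $\|\delta\|_1$ over real $\delta$ for which $I-D_\delta V$ is singular. Then*

$$
\frac{\kappa(|V|)}{3+2\sqrt2}\le\nu_{\mathbb R}(V)\le\nu(|V|)\le4e\,\kappa(|V|).
$$

*Proof.* The middle inequality follows from $\rho(D_\delta V)\le\rho(D_{|\delta|}|V|)$, and the last is Theorem 3.1. For the first, assume $\kappa(|V|)>0$ and let $C$ attain it. Apply Proposition 3.1 to the principal submatrix on the nodes of $C$, obtaining $\Sigma$ and an eigenvalue $\lambda$. Take $D_\delta=\Sigma/\lambda$ on those nodes and zero elsewhere. Then $I-D_\delta V$ is singular and $\|\delta\|_1=|C|/|\lambda|$. ∎

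Under an $l_1$ budget, cancellations between signed weights can therefore improve robustness by at most an absolute constant.

### 3.2 Deep Unrolled Networks

To reach arbitrary precision, we replace the edges of a cycle by small networks. For a *mask* $\delta\ge0$ and a *depth* $\ell\ge1$, let

$$
Z_\ell(u,v;\delta):=\big[W(D_\delta W)^{\ell-1}\big]_{uv}
=\sum_{u=x_0,\dots,x_\ell=v}\ \prod_{t=1}^{\ell}W_{x_{t-1}x_t}\prod_{t=1}^{\ell-1}\delta_{x_t}.
$$

This is a homogeneous polynomial in $\delta$ of degree $\ell-1$ with nonnegative coefficients. Allowing one unit of budget per hidden layer, we put

$$
A_\ell(u,v):=\max\{Z_\ell(u,v;\delta):\ \delta\ge0,\ \|\delta\|_1\le\ell-1\}.
$$

Let $\mathbf 1_x$ be the $x$-th unit vector. Homogeneity gives the first inequality below, for $\ell\ge2$. Restricting to walks that pass through $x$ at time $i$ gives the second.

$$
Z_\ell(u,v;\delta)\le\Big(\frac{\|\delta\|_1}{\ell-1}\Big)^{\ell-1}A_\ell(u,v), \tag{2}
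$$

$$
Z_i(u,x;\delta)\,Z_j(x,v;\delta)\le Z_{i+j}(u,v;\delta+\mathbf 1_x). \tag{3}
$$

A *ring* $R$ consists of nodes $v_0,v_1,\dots,v_m=v_0$, not necessarily distinct, and depths $\ell_1,\dots,\ell_m\ge1$, where $m\ge1$. Its *blocks* are the triples $(v_{k-1},v_k,\ell_k)$. Its *length* is $L=\sum_k\ell_k$, and its *value* is

$$
\operatorname{val}(R):=\frac1L\Big(\prod_{k=1}^mA_{\ell_k}(v_{k-1},v_k)\Big)^{1/L}.
$$

**Lemma 3.2** (From rings to attacks). *Let $R$ be a ring.*

*(a) Given masks $\delta^k$ with $\|\delta^k\|_1\le\ell_k-1$, the vector $\delta=\frac1L\sum_k(\delta^k+\mathbf 1_{v_k})$ satisfies $\|\delta\|_1\le1$ and*

$$
\rho(D_\delta W)\ge\frac1L\Big(\prod_kZ_{\ell_k}(v_{k-1},v_k;\delta^k)\Big)^{1/L}.
$$

*(b) If all depths are at most $\Lambda$, then $\operatorname{val}(R)\le\Lambda\bar\nu/L$.*

*Proof.* For (a), note that $L\delta\ge\delta^k$ and $L\delta_{v_k}\ge1$ for every $k$. Hence the $(v_0,v_0)$ entry of $(WD_{L\delta})^L$ is at least the displayed product. A diagonal entry of a nonnegative matrix is at most its spectral radius, which here equals $(L\rho(D_\delta W))^L$.

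For (b), $A_\ell(u,v)$ is at most $\Lambda^\ell$ times the largest weight of a walk of length $\ell$ from $u$ to $v$. Concatenate these walks and apply (F1). ∎

From now on, fix $\eta\in(0,1/4]$ such that $1/\eta$ is an integer. Let $\Gamma_\ell$ be the set of masks whose entries are integer multiples of $\eta$ and sum to $\ell-1$. Each has at most $(\ell-1)/\eta$ nonzero entries, and $|\Gamma_\ell|\le n^{(\ell-1)/\eta}$. Define

$$
\hat A_\ell(u,v):=\max_{\delta\in\Gamma_\ell}Z_\ell(u,v;\delta).
$$

**Lemma 3.3** (Random pruning of a block; cf. [7, 13]). *For all $u,v,\ell$,*

$$
(1-\eta)^\ell A_\ell(u,v)\le\hat A_\ell(u,v)\le A_\ell(u,v).
$$

*Proof.* The upper bound and the case $\ell=1$ are immediate. Let $d=\ell-1\ge1$ and $N=d/\eta$. Let $\delta$ attain $A_\ell(u,v)$ with $\|\delta\|_1=d$. Draw nodes $\xi_1,\dots,\xi_N$ independently from the distribution $\delta/d$, and set $\hat\delta=\eta\sum_j\mathbf 1_{\xi_j}\in\Gamma_\ell$.

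Consider any nodes $x_1,\dots,x_d$, with repetitions allowed. Expand $\prod_t\hat\delta_{x_t}$ and keep only the terms that use $d$ different draws. This gives

$$
\mathrm E\prod_t\hat\delta_{x_t}\ge\frac{N(N-1)\cdots(N-d+1)}{N^d}\prod_t\delta_{x_t}\ge(1-\eta)^d\prod_t\delta_{x_t}.
$$

Summing over walks, we get $\mathrm E\,Z_\ell(u,v;\hat\delta)\ge(1-\eta)^dA_\ell(u,v)$. ∎

Searching $\Gamma_\ell$ takes polynomial time when $\ell$ is bounded. We now show that bounded depths suffice. Let $B$ be the least integer satisfying

$$
B\ge e^6\quad\text{and}\quad\eta^2B\ge240\ln^2B. \tag{4}
$$

Then $B=O(\eta^{-2}\ln^2(1/\eta))$, independently of $W$ and $n$.

**Lemma 3.4** (Shallow blocks suffice). *There is a ring whose depths are all less than $2B$ and whose value is at least $e^{-\eta}\nu$.*

The proof gives each block a small bonus that is concave in its depth, and examines the best ring under this rule. If the two halves of a deep block relied on the same nodes, we could cut out a closed walk and obtain a better ring. If they rely on different nodes, we can divide the mask between them and collect the bonus of two blocks.

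*Proof.* **Step 1: an extremal ring.** Define

$$
b(x):=\eta\min\{x,\sqrt{Bx}\},\qquad
\Phi(R):=\prod_kA_{\ell_k}(v_{k-1},v_k)\,e^{b(\ell_k)},
$$

and call $\Phi(R)^{1/L}/L$ the *score* of $R$.

Let $\delta^*$ attain (1). By (F2), there is an $L_0\ge2$ with $b(L_0)\ge\ln(eL_0)$ and

$$
\sum_v\delta^*_vZ_{L_0}(v,v;\delta^*)=\operatorname{tr}(D_{\delta^*}W)^{L_0}\ge\nu^{L_0}.
$$

Some $v$ therefore has $Z_{L_0}(v,v;\delta^*)\ge\nu^{L_0}$. By (2),

$$
A_{L_0}(v,v)\ge(L_0-1)^{L_0-1}\nu^{L_0}\ge\frac{(L_0\nu)^{L_0}}{eL_0}.
$$

So the ring with the single block $(v,v,L_0)$ has score at least $\nu$.

Among the finitely many rings of length at most $L_0$, let $R$ have the largest score. Denote this score by $r$ and the length of $R$ by $L$. Then $r\ge\nu>0$, $\Phi(R)=(rL)^L$, and

$$
\Phi(R')\le(rL')^{L'}\quad\text{for every ring $R'$ of length $L'\le L_0$.} \tag{5}
$$

Since $b(x)\le\eta x$, we have $\operatorname{val}(R)\ge e^{-\eta}\nu$. Suppose, for a contradiction, that $R$ has a block $(u,w,\ell)$ with $\ell\ge2B$. Write $A=A_\ell(u,w)>0$.

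**Step 2: estimates for the bonus.** Put

$$
\beta(i):=b(i)+b(\ell-i)-b(\ell),\qquad a:=\lfloor\ell/2\rfloor,\qquad h:=\Big\lfloor\frac{b(\ell)}{10\ln\ell}\Big\rfloor .
$$

We claim that

$$
\beta(a)>2h\ln\ell,\qquad\text{and}\qquad\beta(i)\ge6\ln\ell\quad\text{for }h\le i\le\ell-h. \tag{6}
$$

Let $0<i\le\ell/2$. The slope of $b$ on $[\ell/2,\ell]$ is at most $\frac\eta2\sqrt{2B/\ell}$. Since $b(x)/x$ is nonincreasing, $b(i)/i\ge\eta\sqrt{2B/\ell}$. Hence $b(\ell)-b(\ell-i)\le b(i)/2$. By symmetry,

$$
\beta(i)\ge\tfrac12\,b(\min\{i,\ell-i\})\qquad(0<i<\ell).
$$

As $a\ge\max\{B,\ell/4\}$, this gives $\beta(a)\ge b(\ell)/4>2h\ln\ell$, the first claim.

For the second claim, it suffices to show $b(h)\ge12\ln\ell$. The functions $\sqrt x/\ln^2x$ and $\sqrt x/\ln^3x$ increase for $x\ge e^6$. Thus (4) implies

$$
\frac{\eta^2\sqrt{B\ell}}{\ln^2\ell}\ge240,\qquad
\frac{\eta^3B\sqrt{B\ell}}{\ln^3\ell}\ge\frac{(\eta^2B)^2}{\ln^3B}\ge2880 .
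$$

The first inequality shows that $h\ge1$, so $h\ge\eta\sqrt{B\ell}/(20\ln\ell)$. The two inequalities then give $\eta h\ge12\ln\ell$ and $\eta^2Bh\ge144\ln^2\ell$. This proves (6).

**Step 3: the two halves rarely use the same node.** Let $\delta$ attain $A$, with $\|\delta\|_1\le\ell-1$. We omit the mask from $Z$ when it equals $\delta$. Since $A=\sum_v\delta_vZ_a(u,v)Z_{\ell-a}(v,w)$, there is a node $v$ for which

$$
Y':=Z_a(u,v)\quad\text{and}\quad Y'':=Z_{\ell-a}(v,w)\quad\text{satisfy}\quad Y'Y''\ge A/\ell. \tag{7}
$$

Draw a walk $u=X_0,\dots,X_a=v$ with probability proportional to its term in $Y'$. Likewise, draw $v=X_a,\dots,X_\ell=w$ according to $Y''$. Let $p_t(x)=\Pr(X_t=x)$. For $0<s<a<t<\ell$,

$$
p_s(x)=\frac{\delta_xZ_s(u,x)Z_{a-s}(x,v)}{Y'},\qquad
p_t(x)=\frac{\delta_xZ_{t-a}(v,x)Z_{\ell-t}(x,w)}{Y''}.
$$

Set $i=t-s$, so that $2\le i\le\ell-2$. Regroup the four factors into a shortcut $u\to x\to w$ and a closed walk $x\to v\to x$. By (3) and (7),

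$$
p_s(x)p_t(x)\le\frac{\ell\,\delta_x^2}{A}\,Z_{\ell-i}(u,w;\delta+\mathbf 1_x)\,Z_i(x,x;\delta+\mathbf 1_v).
$$

Both masks have norm at most $\ell$. Also $(\ell/(j-1))^{j-1}\le e(\ell/j)^j$ for $2\le j\le\ell$. So (2) gives

$$
p_s(x)p_t(x)\le e^2\ell\,\delta_x^2\cdot\frac{\ell^\ell}{i^i(\ell-i)^{\ell-i}}\cdot A_i(x,x)\cdot\frac{A_{\ell-i}(u,w)}{A}. \tag{8}
$$

We bound the last two factors by extremality. Applying (5) to the ring with the single block $(x,x,i)$ yields

$$
A_i(x,x)\le(ri)^ie^{-b(i)}.
$$

Next, apply (5) to the ring obtained from $R$ by replacing $(u,w,\ell)$ with $(u,w,\ell-i)$, and divide by $\Phi(R)=(rL)^L$. This yields

$$
\frac{A_{\ell-i}(u,w)}{A}
\le e^{b(\ell)-b(\ell-i)}\,r^{-i}\,\frac{(L-i)^{L-i}}{L^L}
\le e^{b(\ell)-b(\ell-i)}\,r^{-i}\,\frac{(\ell-i)^{\ell-i}}{\ell^\ell},
$$

where the last step uses $L\ge\ell$ and the convexity of $x\ln x$. Substituting both bounds into (8), we find

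$$
p_s(x)p_t(x)\le e^2\ell\,\delta_x^2\,e^{-\beta(t-s)}. \tag{9}
$$

**Step 4: dividing the mask.** Let

$$
U:=\{x:\ p_s(x)>\delta_x/\ell^2\ \text{ for some $s$ with } h\le s\le a-h\}.
$$

For each $s$ in this range, $\Pr(X_s\notin U)\le\|\delta\|_1/\ell^2\le1/\ell$. There are at most $\ell/2$ such times. So with probability at least $1/2$, the first walk lies in $U$ at all of them. It has at most $2h-2$ other interior times.

Now let $x\in U$, with witnessing time $s$, and let $a<t<\ell$. Then $\delta_x>0$ and $h\le t-s\le\ell-h$. By (6) and (9),

$$
p_t(x)\le e^2\delta_x/\ell^3\le\delta_x/\ell^2 .
$$

Thus $\Pr(X_t\in U)\le1/\ell$. The second walk has at most $\ell/2$ interior times, so with probability at least $1/2$ it avoids $U$ at all of them.

Define two masks by

$$
\delta'_x=\begin{cases}\delta_x,&x\in U,\\ \delta_x/\ell,&x\notin U,\end{cases}
\qquad
\delta''_x=\begin{cases}0,&x\in U,\\ \delta_x,&x\notin U.\end{cases}
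$$

The two probability estimates imply

$$
Z_a(u,v;\delta')\ge\tfrac12\,\ell^{-(2h-2)}\,Y',\qquad Z_{\ell-a}(v,w;\delta'')\ge\tfrac12\,Y''. \tag{10}
$$

Moreover, $\|\delta'\|_1+\|\delta''\|_1\le(1+1/\ell)(\ell-1)\le\ell$. By the weighted AM–GM inequality,

$$
\Big(\frac{\|\delta'\|_1}{a-1}\Big)^{a-1}\Big(\frac{\|\delta''\|_1}{\ell-a-1}\Big)^{\ell-a-1}\le\Big(\frac{\ell}{\ell-2}\Big)^{\ell-2}\le e^2 .
$$

Combining this with (2), (7) and (10), and using $\ell\ge4e^2$, we obtain

$$
A_a(u,v)\,A_{\ell-a}(v,w)\ge\frac{\ell^{-(2h-1)}}{4e^2}\,A\ge\ell^{-2h}A .
$$

Replace the block $(u,w,\ell)$ of $R$ by the two blocks $(u,v,a)$ and $(v,w,\ell-a)$. The length is unchanged, while $\Phi$ is multiplied by at least $e^{\beta(a)}\ell^{-2h}$. This factor exceeds $1$ by (6), contradicting (5). ∎

**Theorem 3.3** (Computing robustness to any fixed precision). *There is a deterministic algorithm that, given a rational matrix $W\ge0$ and $\varepsilon\in(0,1/2]$, returns a rational number $\gamma$ and a rational vector $\delta\ge0$ with $\|\delta\|_1\le1$ such that*

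$$
(1-\varepsilon)\,\nu(W)\le\gamma\le\rho(D_\delta W)\le\nu(W).
$$

*Let $K=\varepsilon^{-3}\ln^2(2/\varepsilon)$. The running time is $n^{O(K)}$ times a fixed polynomial in the bit length of $W$. The vector $\delta$ has $O(K\,\bar\nu/\nu)$ nonzero entries.*

*Proof.* Take $\eta=1/\lceil2/\varepsilon\rceil$ and define $B$ by (4), so that $B/\eta=O(K)$. For all $u,v$ and all $\ell<2B$, compute $\hat A_\ell(u,v)$ and a maximizing mask by enumerating $\Gamma_\ell$.

Set $F_0(u,v)=1$ if $u=v$, and $F_0(u,v)=0$ otherwise. For $1\le t\le4Bn$, compute

$$
F_t(u,v)=\max_{x}\ \max_{1\le\ell\le\min\{t,\,2B-1\}}F_{t-\ell}(u,x)\,\hat A_\ell(x,v).
$$

Let $\gamma_0$ be the maximum of $F_t(u,u)^{1/t}/t$ over all such $t$ and all $u$. Backtracking gives a ring $\hat R$, together with block masks, that attains $\gamma_0$. Lemma 3.2(a) turns these into a vector $\delta$ with $\|\delta\|_1\le1$ and $\gamma_0\le\rho(D_\delta W)\le\nu$.

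*Accuracy.* The ring of Lemma 3.4 has value at least $\nu/2$. By Lemma 3.2(b), its length is at most $4B\bar\nu/\nu\le4Bn$, so the recursion considers it. Lemma 3.3 gives

$$
\gamma_0\ge(1-\eta)e^{-\eta}\nu\ge(1-\eta)^2\nu .
$$

Round $\gamma_0$ down to a rational $\gamma$ with relative error at most $\eta^2$. Then $\gamma\ge(1-2\eta)\nu\ge(1-\varepsilon)\nu$.

*Sparsity.* Since $\operatorname{val}(\hat R)\ge\gamma_0\ge\nu/2$, the length of $\hat R$ is also at most $4B\bar\nu/\nu$. A block of depth $\ell$ contributes at most $(\ell-1)/\eta+1\le\ell/\eta$ nonzero entries to $\delta$. The total is at most $4B\bar\nu/(\eta\nu)$.

*Running time.* Each $\Gamma_\ell$ has at most $n^{2B/\eta}$ elements. Each evaluation of $Z_\ell$, and the entire recursion, takes a number of rational operations polynomial in $n$ and $B$. The candidates for $\gamma_0$ are compared exactly by raising them to a common integer power. All numbers involved have bit length polynomial in $n$, $B$ and the bit length of $W$. ∎

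The output certifies both sides of the robustness margin. No perturbation of total gain less than $(1-\varepsilon)/\gamma$ destabilizes the network, whereas some multiple of $\delta$ of total gain at most $1/\gamma$ does.

The sparsity bound also gives a meaning to the gap $\bar\nu/\nu$ of the convex relaxation. Up to a factor depending only on $\varepsilon$, it bounds the number of nodes that a nearly optimal attack needs. The linear dependence on this gap cannot be improved. For a directed cycle on $n$ nodes with unit weights, $\bar\nu/\nu=n$ and every destabilizing attack uses all $n$ nodes.

## 4 Tightness Results

We now show that single cycles cannot deliver arbitrary precision, and that the exponent in Theorem 3.3 must grow as $\varepsilon$ decreases, under a standard complexity assumption.

### 4.1 Pruning to One Cycle Can Cost a Factor of $e$

**Proposition 4.1.** *The supremum of $\nu(W)/\kappa(W)$ over nonnegative matrices lies in $[e,4e]$.*

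*Proof.* The upper bound is Theorem 3.1. For the lower bound, fix $k>0$. Let $W_{uv}=1$ for $u<v$, let $W_{n1}=e^{-k}$, and set all other entries to zero. Every cycle of positive weight uses the edge $(n,1)$ exactly once. Hence

$$
\kappa\le\sup_{j>0}\frac{e^{-k/j}}{j}=\frac1{ek}.
$$

Take $\delta_1=\delta_n=1$ and $\delta_x=(k+1)/(n-2)$ for the other nodes. Since any two of these cycles intersect,

$$
\det(I-D_\delta W)=1-e^{-k}\Big(1+\frac{k+1}{n-2}\Big)^{n-2}.
$$

This is negative for large $n$, so $\rho(D_\delta W)>1$ and $\nu\ge1/(k+3)$. Thus $\nu/\kappa\ge ek/(k+3)$, which tends to $e$ as $k\to\infty$. ∎

### 4.2 The Dependence on Precision Cannot Be Polynomial

We use two published results. The first is due to Motzkin and Straus [12]. If $W$ is the adjacency matrix of a simple graph with clique number $\omega$, then

$$
\max\{x^TWx:\ x\ge0,\ \|x\|_1=1\}=1-1/\omega .
$$

The second is due to Chen et al. [2]. Under the Exponential Time Hypothesis (ETH), no algorithm decides whether $\omega\ge k$ in time $f(k)\,n^{o(k)}$, for any computable $f$.

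**Theorem 4.1** (The cost of precision). *Consider the task of returning a number in $[(1-\varepsilon)\nu(W),\nu(W)]$, given $\varepsilon$ and a symmetric 0/1 matrix $W$. Unless $\mathrm P=\mathrm{NP}$, it cannot be solved in time polynomial in $n$ and $1/\varepsilon$. Under ETH, it cannot be solved in time $f(\varepsilon)\,n^{o(1/\sqrt\varepsilon)}$ for any computable $f$.*

*Proof.* For symmetric $W\ge0$,

$$
\rho(D_\delta W)=\rho(D_\delta^{1/2}WD_\delta^{1/2})=\max_{y\ge0,\ \|y\|_2=1}(D_\delta^{1/2}y)^TW(D_\delta^{1/2}y).
$$

If $\|\delta\|_1\le1$, then $\|D_\delta^{1/2}y\|_1\le1$ by Cauchy–Schwarz. Conversely, every $x$ in the simplex equals $D_\delta^{1/2}y$ for $\delta=x$ and $y=\sqrt x$. So $\nu(W)$ is the maximum of $x^TWx$ over the simplex. For an adjacency matrix, this gives $\nu(W)=1-1/\omega$.

Let $3\le k\le n$ and $\varepsilon=1/k^2$. If $\omega\le k-1$, the returned number is at most $1-1/(k-1)$. If $\omega\ge k$, it is at least

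$$
\Big(1-\frac1{k^2}\Big)\Big(1-\frac1k\Big)>\Big(1-\frac1{(k-1)^2}\Big)\Big(1-\frac1k\Big)=1-\frac1{k-1}.
$$

The returned number therefore decides whether $\omega\ge k$, and both claims follow. ∎

Every such $W$ is the gain matrix of a stable system, namely a unit delay followed by multiplication by $W$. The hardness thus applies to the original dynamical problem.

## 5 Conclusions

The conjecture of Kjellqvist and Doyle on computing $\nu$ is true for every fixed relative precision. It is false when the running time must also be polynomial in the inverse precision, unless $\mathrm P=\mathrm{NP}$. The positive result rests on the sparse structure of $l_1$-bounded attacks: one cycle is optimal up to a constant, and a ring of shallow pruned blocks is optimal up to any prescribed error. Two quantitative questions remain open. The best constant in Theorem 3.1 lies between $e$ and $4e$. Under ETH, the best exponent of $n$ in Theorem 3.3 has order between $\varepsilon^{-1/2}$ and $\varepsilon^{-3}\ln^2(1/\varepsilon)$.
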